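# A Short Proof that DNF Is Learnable with Numerical Pairwise Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Blum and Carbonell showed that DNF formulas can be learned in polynomial time under the uniform distribution if the learner may ask how many terms of the target two sampled examples both satisfy. We give a simpler proof of this theorem. For each conjunction, one average of the query answers estimates the total weight of the target terms that contain it. This lets us list the short terms of the target directly, and the negative examples then remove the harmful entries from the list. The proof needs no landmarks, no auxiliary learning problem and no Fourier approximation. The only outside result it uses is Hoeffding's inequality.

The hypothesis produced is a DNF formula. A small variation outputs only terms of the target itself, which strengthens the theorem to proper learning.

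**Categories and Subject Descriptors:** F.2.0 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** DNF Formulas, Pairwise Queries, Uniform Distribution, Proper Learning

## 1. INTRODUCTION

Suppose an engineer examines machines that can fail for many reasons, each reason being a conjunction of observable conditions. Failure is then described by a DNF formula. The engineer may be unable to write this formula down, and yet be able to say how many causes two failed machines share. Yang, Blum and Carbonell [YBC13] formalized such feedback as a *numerical pairwise query*. Their main positive result, Theorem 3.3 of that paper, is that these queries make all polynomial-size DNF formulas efficiently learnable under the uniform distribution.

There is a classical approach to learning DNF under this distribution: list all conjunctions of logarithmic length, delete those that accept a negative example, and output the disjunction of the rest. Its only defect is that the list has quasipolynomial size. We show that pairwise queries supply a list of polynomial size, after which the classical argument finishes the proof.

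### 1.1 Model

A *conjunction* $C$ is a set of literals, possibly empty, in which no variable occurs twice. There are $3^n$ conjunctions on $n$ variables. For $x\in\{0,1\}^n$, we write $C(x)=1$ if $x$ satisfies all literals of $C$, and $C(x)=0$ otherwise. A uniformly random $x$ satisfies $C$ with probability $2^{-|C|}$.

The target is $f=T_1\vee\dots\vee T_t$, where the *terms* $T_i$ are conjunctions. Terms may be repeated or redundant. The learner is given $t\ge 1$ (an upper bound serves equally well) and $\epsilon,\delta\in(0,1)$. It draws independent uniform examples labeled by $f$. For two positive examples $x,y$ in its sample, it may ask for

$$K(x,y)=\sum_{i} T_i(x)\,T_i(y).$$

If either example is negative, then $K(x,y)=0$ and no query is needed. A term containing both a literal and its negation would affect neither $f$ nor $K$, so excluding such terms loses no generality.

With probability at least $1-\delta$, the learner must output a hypothesis $h$ whose error $P(h(x)\ne f(x))$ is at most $\epsilon$. It cannot query points of its own construction. We call it *proper* if $h$ is a DNF with at most $t$ terms.

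### 1.2 Related Work

The proof in [YBC13] has two layers. The inner layer learns a sum of monotone terms. It finds the large Fourier coefficients by a search that adds one variable at a time. It then uses the spectral norm and Parseval's identity to show that the estimated coefficients approximate the sum in mean square, and rounds the approximation to integers. The outer layer samples many "landmarks" $x$, observes that each $K(x,\cdot)$ is such a sum up to the signs of the variables, learns each one separately, and combines the results. Feldman and Kothari [FK14] independently obtained a form of the inner layer for coverage functions, also by Fourier approximation. We know of no other proof of the theorem.

We keep the search from these two papers, but apply it to conjunctions. Similar searches appear in [KM93] and in the Apriori algorithm [AS94]. Our Lemma 2.1 uses the standard calculation of the correlation between a term and a parity. It also uses, in averaged form, the observation of [YBC13] that one example of a pair fixes the signs of the literals.

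Deleting conjunctions with negative examples goes back to Valiant [Val84], and ignoring long terms to Verbeurgt [Ver90]. Lists of candidate terms are used in other models of DNF learning by [DDS12], [BDS16] and [ANPS25]. The inclusion–exclusion in Section 3 is ordinary Möbius inversion; see [CH12] and [EKPR26] for related reconstruction results in which the learner chooses its inputs.

### 1.3 Our Results

Section 2 proves Theorem 3.3 of [YBC13] in full, for arbitrary DNF formulas and in time polynomial in $n$, $t$, $1/\epsilon$ and $\log(1/\delta)$. The new ingredient is the identity in Lemma 2.1. It lets a single search find the terms themselves, so no real-valued function has to be approximated. In particular, we do not need, and do not reprove, the learnability of sums of monotone terms. Our queries are nonadaptive, and each example takes part in at most one of them.

Section 3, which is not needed for that proof, shows that the short terms can be identified exactly. This gives a proper learner, whereas the learner of [YBC13] for this problem is improper.

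## 2. LEARNING DNF UNDER THE UNIFORM DISTRIBUTION

We first show how to list the short terms, and then turn the list into a hypothesis.

### 2.1 A subroutine: Listing the short terms

For a conjunction $C$, let $\chi_C(y)$ be $+1$ if $y$ falsifies an even number of literals of $C$, and $-1$ otherwise. Define the *weight* of $C$ by

$$w(C)=\mathbb{E}\big[K(x,y)\,C(x)\,\chi_C(y)\big],$$

where $x$ and $y$ are independent and uniform.

LEMMA 2.1. *For every conjunction $C$,*

$$w(C)=\sum_{i:\,C\subseteq T_i}4^{-|T_i|}.$$

PROOF. By independence, the contribution of $T_i$ to $w(C)$ is

$$\mathbb{E}[T_i(x)C(x)]\cdot\mathbb{E}[T_i(y)\chi_C(y)].$$

If $C\subseteq T_i$, then $C$ and $\chi_C$ equal $1$ wherever $T_i$ holds, so both factors are $2^{-|T_i|}$. Otherwise, take a literal in $C\setminus T_i$. If its negation is in $T_i$, the first factor is zero. If not, its variable is absent from $T_i$. Flipping that bit of $y$ then preserves $T_i(y)$ and negates $\chi_C(y)$, so the second factor is zero. □

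Fix $\gamma>0$, and call a term $T_i$ *short* if $2^{-|T_i|}\ge2\gamma$. Given estimates $\hat w$ of the weights, we build a list $L$ as follows.

**The search.** Start with $L$ empty, and test the empty conjunction. To *test* $C$, check whether $C\notin L$ and $\hat w(C)\ge2\gamma^2$. If so, add $C$ to $L$ and test each of the at most $2n$ conjunctions obtained by adding one literal to $C$.

LEMMA 2.2. *Suppose $|\hat w(C)-w(C)|\le\gamma^2$ for all $C$. Then $L$ contains every short term together with all of its subsets, and $|L|\le t/\gamma$.*

PROOF. If $C$ is a subset of a short term, then $w(C)\ge4\gamma^2$ by Lemma 2.1, so $\hat w(C)\ge2\gamma^2$. By induction on $|C|$, the search adds every such $C$ to $L$.

Every $C\in L$ has $w(C)\ge\gamma^2$. Since the square root is subadditive and $T_i$ has $2^{|T_i|}$ subsets, Lemma 2.1 gives

$$\gamma|L|\;\le\;\sum_C\sqrt{w(C)}\;\le\;\sum_i\sum_{C\subseteq T_i}2^{-|T_i|}\;\le\; t.\qquad\square$$

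### 2.2 From the list to a hypothesis

We use Hoeffding's inequality [Hoe63] in the following form. The average of $m$ independent copies of a random variable with values in $[-t,t]$ differs from its mean by more than $a$ with probability at most $2e^{-ma^2/(2t^2)}$.

THEOREM 2.3. *With numerical pairwise queries, $t$-term DNF formulas are learnable under the uniform distribution in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$.*

PROOF. Set

$$\gamma=\frac{\epsilon}{3t},\qquad m=\left\lceil\frac{2t^2}{\gamma^4}\,\ln\frac{4\cdot3^n}{\delta}\right\rceil .$$

**Algorithm:**

1. Draw $m$ independent pairs $(x_j,y_j)$ of labeled examples, and obtain each $K(x_j,y_j)$.
2. Run the search with $\hat w(C)=\frac1m\sum_j K(x_j,y_j)\,C(x_j)\,\chi_C(y_j)$. If $|L|$ ever exceeds $t/\gamma$, stop and output $h=0$.
3. Delete from $L$ every conjunction that accepts a negative example $x_j$. Output the disjunction $h$ of those that remain.

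The search makes $O(nt/\gamma)$ tests, and each computes one average over the sample. The running time is therefore polynomial.

Let $e(C)=P(C(x)=1\text{ and }f(x)=0)$, and let $\hat e(C)$ be the frequency of this event among $x_1,\dots,x_m$. Apply Hoeffding's inequality and a union bound to the $2\cdot3^n$ averages $\hat w(C)$ and $\hat e(C)$. With probability at least $1-\delta$, all of them are within $\gamma^2$ of their means. Assume this holds. Then Lemma 2.2 applies, and the search does not stop early.

Each conjunction in $h$ has $\hat e(C)=0$, and hence $e(C)\le\gamma^2$. There are at most $t/\gamma$ of them, so

$$P(h(x)=1\text{ and }f(x)=0)\le t\gamma.$$

Every short term enters $L$, and none is deleted, because a term of $f$ accepts no negative example. Each of the other terms is satisfied with probability less than $2\gamma$, so

$$P(h(x)=0\text{ and }f(x)=1)\le2t\gamma.$$

The error of $h$ is thus at most $3t\gamma=\epsilon$. □

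## 3. PROPER LEARNING

The hypothesis above is a DNF with at most $3t^2/\epsilon$ terms. Replacing Step 3 by inclusion–exclusion gives one made up of terms of the target.

THEOREM 3.1. *Under the uniform distribution, there is an algorithm using numerical pairwise queries that runs in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$ and has the following guarantee. With probability at least $1-\delta$, it outputs only terms of the target, including every $T_i$ with $2^{-|T_i|}\ge\epsilon/t$. Consequently, $t$-term DNF formulas are efficiently properly learnable in this model.*

PROOF. Let $p=\epsilon/t$. Run Steps 1 and 2 with $\gamma=p^2/(7t)$ and the corresponding value of $m$. Then output each $C\in L$ for which

$$\mu(C)=\sum_{B\in L:\,B\supseteq C}(-1)^{|B\setminus C|}\,\hat w(B)$$

exceeds $p^2/2$. This takes polynomial time. As before, the hypothesis of Lemma 2.2 holds with probability at least $1-\delta$, and we assume that it does.

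Let $r(C)$ be the number of indices $i$ with $T_i=C$. Summing over all conjunctions $B\supseteq C$ and using Lemma 2.1, we get

$$\sum_{B\supseteq C}(-1)^{|B\setminus C|}w(B)=\sum_i4^{-|T_i|}\sum_{B:\,C\subseteq B\subseteq T_i}(-1)^{|B\setminus C|}=r(C)\,4^{-|C|},$$

because the inner sum is $1$ when $T_i=C$ and $0$ otherwise.

We pass from the left side to $\mu(C)$ in two steps. First we drop the conjunctions outside $L$. None of them is a subset of a short term, so this changes the sum by at most

$$\sum_{B\notin L}w(B)\le\sum_{i:\,T_i\text{ not short}}2^{|T_i|}\,4^{-|T_i|}\le2t\gamma.$$

Then we replace $w$ by $\hat w$, which changes it by at most $|L|\gamma^2\le t\gamma$. Hence

$$\big|\mu(C)-r(C)\,4^{-|C|}\big|\le3t\gamma<p^2/2.$$

If $C$ is not a term of the target, then $r(C)=0$, so $C$ is not output. If $C$ is a term with $2^{-|C|}\ge p$, then it is short and belongs to $L$. It also has $r(C)4^{-|C|}\ge p^2$, so it is output.

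The disjunction of the output therefore has at most $t$ terms and accepts no negative point. Its error is at most the total probability of the omitted terms, which is at most $tp=\epsilon$. To make the learner proper on every run, return $h=0$ whenever more than $t$ conjunctions are output. □

## 4. OPEN QUESTIONS

Our argument does not settle either of the two questions raised in [YBC13].

- Does Theorem 2.3 remain true if a query reveals only whether $K(x,y)>0$? Lemma 2.1 depends on $K$ being a sum over the terms.
- Do numerical queries suffice under every distribution? The bit-flipping step of Lemma 2.1 depends on the uniform distribution.

## 5. REFERENCES

[ANPS25] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. DNF Learning via Locally Mixing Random Walks. arXiv:2505.18839, 2025.

[AS94] R. Agrawal and R. Srikant. Fast Algorithms for Mining Association Rules in Large Databases. In *Proceedings of the 20th International Conference on Very Large Data Bases (VLDB)*, pages 487–499, 1994.

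[BDS16] G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution Free Learning with Local Queries. arXiv:1603.03714, 2016.

[CH12] D. Chakrabarty and Z. Huang. Testing Coverage Functions. In *Proceedings of the 39th International Colloquium on Automata, Languages, and Programming (ICALP)*, 2012.

[DDS12] A. De, I. Diakonikolas, and R. A. Servedio. Inverse Problems in Approximate Uniform Generation. arXiv:1211.1722, 2012.

[EKPR26] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive Sparse Möbius Transforms for Learning Polynomials. arXiv:2602.06246, 2026.

[FK14] V. Feldman and P. Kothari. Learning Coverage Functions and Private Release of Marginals. In *Proceedings of the 27th Conference on Learning Theory (COLT)*, 2014. arXiv:1304.2079.

[Hoe63] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

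[KM93] E. Kushilevitz and Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[Val84] L. G. Valiant. A Theory of the Learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[Ver90] K. Verbeurgt. Learning DNF under the Uniform Distribution in Quasi-Polynomial Time. In *Proceedings of the 3rd Annual Workshop on Computational Learning Theory (COLT)*, pages 314–326, 1990.

[YBC13] L. Yang, A. Blum, and J. Carbonell. Learnability of DNF with Representation-Specific Queries. In *Proceedings of the 4th Conference on Innovations in Theoretical Computer Science (ITCS)*, 2013.
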